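# Stable Gram–Schmidt orthogonalization in (3/2+o(1))nm² flops, with a matching lower bound for small workspace and communication

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Orthonormalizing $m$ real vectors of length $n$ to working precision, one vector at a time, costs $4nm^2$ flops with the reorthogonalized Gram–Schmidt algorithms and $3nm^2$ flops with the randomized variant of Jang and Grigori. We ask how far the constant can fall. For $m\to\infty$ and $m\log m=o(n)$, we construct a randomized process of expected cost $(3/2+o(1))nm^2$, which is less than the cost of Gram–Schmidt without reorthogonalization. It returns each basis vector explicitly before it receives the next column. For numerically nonsingular input, its backward error and loss of orthogonality are bounded by the unit round-off times a polynomial in $n$. We then prove that $3/2$ is optimal in the standard rounding model, for sufficiently small unit round-off, among processes that use $o(nm)$ workspace besides the stored data and can be distributed by rows over $P\to\infty$ processors exchanging $o(n/P)$ numbers per column. The lower bound allows any representation of the basis, free preprocessing, nonlinear operations and branching. The results are asymptotic, and the new process does not save flops at practical sizes.

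**Keywords:** Gram–Schmidt process, Reorthogonalization, Random sketching, Round-off error analysis, Arithmetic complexity

**MSC:** 65F25, 65G50, 65Y20, 68Q17, 68W20

## 1 Introduction

The Gram–Schmidt process builds an orthonormal basis one vector at a time. The Arnoldi process and GMRES need this form, because their next column is computed from the last basis vector. For an $n\times m$ matrix $W$, the classical and modified algorithms (CGS and MGS) take $2nm^2$ flops. They lose orthogonality when $W$ is ill-conditioned [1]. Projecting twice (CGS2) restores orthogonality to the level of the unit round-off $u$ and doubles the cost [2].

Balabanov and Grigori [3] showed that random sketching gives a well-conditioned basis in $nm^2$ flops. Their algorithm, RGS, does not make the basis $l_2$ orthonormal. Jang and Grigori [4] followed the sketched projection with an $l_2$ projection. The resulting RGS-L2 algorithm attains the orthogonality of CGS2 in $3nm^2$ flops; see also the survey [5]. More recently, Grigori, Kressner, Shao and Simunec [6] recovered the standard Arnoldi approximations in $2nm^2$ flops or fewer, without forming an orthonormal basis. When all columns are known in advance, fast matrix multiplication gives a stable QR factorization in $o(nm^2)$ flops [7]. That approach is unavailable when the columns arrive one at a time.

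In this paper, we determine the leading constant for a stable column-by-column process, under restrictions on workspace and communication that the usual algorithms satisfy on tall matrices.

- **Upper bound (Theorems 1 and 2).** If $m\to\infty$ and $m\log m=o(n)$, the *half-sweep Gram–Schmidt* process (HSGS) takes $(3/2+o(1))nm^2$ flops in expectation, additions and preprocessing included. For numerically nonsingular $W$, its errors are at most $u$ times a polynomial in $n$.
- **Lower bound (Theorem 3).** In the standard rounding model and for sufficiently small $u$, every stable process needs $(3/2-o(1))nm^2$ flops in the worst case. This assumes $m=o(n)$, workspace $o(nm)$, and a row distribution over $P\to\infty$ processors that exchange $o(n/P)$ numbers per column.

The lower bound is caused by rounding errors, since in exact arithmetic $(1+o(1))nm^2$ flops suffice under the same restrictions. Table 1 gives a comparison.

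| Process | Loss of orthogonality | Leading cost | Reference |
|---|---|---|---|
| RGS | not $l_2$ orthonormal | $nm^2$ | [3] |
| MGS | $\mathfrak p\,u\,\kappa(W)$ | $2nm^2$ | [1] |
| CGS2 | $\mathfrak p\,u$ | $4nm^2$ | [2] |
| RGS-L2 | $\mathfrak p\,u$ | $3nm^2$ | [4] |
| HSGS | $\mathfrak p\,u$ | $\frac32nm^2$ | Theorems 1, 2 |
| Any stable process under the above restrictions | $\mathfrak p\,u$ | at least $\frac32nm^2$ | Theorem 3 |

Table 1: Column-by-column processes for numerically nonsingular $W$. Here $\mathfrak p$ is a polynomial in the dimensions.

Several ingredients have earlier sources. Making a vector small by a sketched projection, before taking exact inner products, is the idea of [4]. Our auxiliary product lemma starts from the symmetry-preserving identity of Solomonik and Demmel, described in [8], which halves the multiplications in a symmetric matrix–vector product. Related savings in multiplications appear in [9, 10]. To save additions as well, we use a set system that appears in coded caching [11, Scheme 1]. Scaling to stabilize a fast product goes back to Brent [12]. Counting parameters to bound the cost of a preprocessed computation is classical [13, Chapter 5], [14]. Miller [15] proved a trade-off between stability and cost for matrix multiplication. We know of no earlier result of that kind for the arithmetic cost of orthogonalization.

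Section 2 fixes the model. Section 3 presents HSGS and its cost, and Section 4 gives its rounding error analysis. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminary

All data are real, $2\le m\le n$, and $\|\cdot\|$ is the $l_2$ norm. We write $W_j=[w_1,\dots,w_j]$, and $Q_j,R_j$ for the computed factors. The orthogonal projector onto a subspace $U$ is $\Pi_U$.

A *flop* is one of $+,-,\times,/,\sqrt{\ }$ or a comparison. We use the standard rounding model [16]: comparisons are exact, and every other operation returns its exact result multiplied by $1+\delta$, where $|\delta|\le u$. A *run* is an execution with any admissible choice of the numbers $\delta$.

**Definition 1** (Stable process). *A process receives $w_1,\dots,w_m\in\mathbb R^n$ in order. It returns $q_j$ and column $j$ of an upper triangular matrix $R$ before it receives $w_{j+1}$. It is stable if there is a number $\xi$, depending on $n,m$ but not on $u$, such that $\xi u\kappa(W_j)\le1$ implies*
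$$\|W_j-Q_jR_j\|\le\xi u\|W_j\|,\qquad \|I-Q_j^TQ_j\|\le\xi u\tag{2.1}$$
*for every $j$ and every run.*

The process may depend on $n$, $m$ and $u$. It may make random choices, provided that (2.1) holds for every outcome.

*Step $j$* is the computation between the arrival of $w=w_{j+1}$ and the return of $q_{j+1}$. Its *constants* are all the numbers available before $w$ arrives, including any stored representation of $Q_j$. Its *variables* are the entries of $w$ and the results of operations that have a variable operand. A step is a computation tree, that is, a sequence of operations which may branch at comparisons.

**Definition 2** (Resources). *Split the rows into $P$ blocks of at most $\lceil n/P\rceil$ rows, one block per processor. Each processor receives its block of $w$, returns its block of the output vector, and knows all constants. Each operation is performed by one processor. A process has resources $(L,P,c)$ if, in every step,*

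- *at most $L$ variables are held at any time, inputs and outputs included;*
- *at most $c$ variables are transmitted, meaning used or returned by a processor other than the one on which they originate.*

In particular $L\ge n$. Neither the number of constants nor the work between steps is restricted. CGS2 and MGS have $L=O(n)$ and $c=O(Pm)$.

The notation $O_\epsilon(\cdot)$ hides a factor depending only on a parameter $\epsilon\in(0,1)$. In the error analysis, $O_*(x)$ is a quantity of norm at most $\pi(n)x$, where $\pi$ is a polynomial depending only on $\epsilon$. These estimates assume that $u$ is below the reciprocal of such a polynomial.

## 3 Sweeps in the Gram–Schmidt process

RGS-L2 applies the basis or its transpose three times per column. We replace these three products by three *sweeps* over matrices of half the height. Each sweep will cost about as much as one matrix–vector product.

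### 3.1 Auxiliary operations

**Lemma 1.** *Let $E\in\mathbb R^{p\times q}$ with $p,q=O_\epsilon(n)$. After $O_\epsilon(pq)$ flops of preprocessing, any four products $Ex$, $Ex'$, $E^Ty$, $E^Ty'$ can be computed together in $(2+\epsilon)pq+O_\epsilon(p+q)$ flops. The error in each product is $O_*(u\|E\|)$ times the norm of its own input vector.*

*Proof.* **Two products.** Fix an integer $g\geq1$ and $\eta>0$. Choose $a$ with $\binom{2a-1}{a-1}\ge g^2/\eta$. Let $\mathcal S$ be the family of $a$-subsets of $\{1,\dots,\ell\}$, where $\ell\ge\max(2a,a^2/\eta)$. At most a fraction $\eta$ of the ordered pairs from $\mathcal S$ intersect.

Classify the disjoint ordered pairs $(S,S')$ by their union and by which member contains its least element. Each class has $\binom{2a-1}{a-1}$ pairs. Cut each class into groups of $g^2$ pairs, leaving over at most a fraction $\eta$. Label the pairs of a group $(S_{kl},S'_{kl})$ for $1\le k,l\le g$. These $2g^2$ sets are distinct $a$-subsets of one $2a$-set. Hence
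$$\text{two sets of a group are disjoint only if they form one of its pairs.}\tag{3.1}$$

Let $\nu=g|\mathcal S|$, and let $E$ be $\nu\times\nu$, with rows and columns indexed by $\mathcal S\times\{1,\dots,g\}$. For each group define $g\times g$ matrices
$$F_{\alpha\beta}(k,l)=E\big((S_{kl},\alpha),(S'_{kl},\beta)\big),\qquad1\le\alpha,\beta\le g,$$
and compute
$$X_\beta(l)=\sum_kx(S'_{kl},\beta),\qquad Y_\alpha(l)=\sum_ky(S_{kl},\alpha),\qquad Z_{\alpha\beta}=F_{\alpha\beta}(X_\beta+Y_\alpha).$$
For all $k,l$, add $\sum_\beta Z_{\alpha\beta}(k)$ to entry $(S_{kl},\alpha)$ of the first output. Add $\sum_\alpha Z_{\alpha\beta}(k)$ to entry $(S'_{kl},\beta)$ of the second output. A group needs $g^2$ products of order $g$ and at most $7g^3$ further additions. There are at most $\nu^2/g^4$ groups.

Consider the $2\nu\times2\nu$ matrix of this linear map of $(x,y)$. By (3.1), a group contributes to a position indexed by two disjoint sets in only two ways:

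- from $x(S'_{kl},\beta)$ to entry $(S_{kl},\alpha)$ of the first output;
- from $y(S_{kl},\alpha)$ to entry $(S'_{kl},\beta)$ of the second output.

In both cases the coefficient is $F_{\alpha\beta}(k,l)$, which is correct. The map therefore differs from $\operatorname{diag}(E,E^T)$ only at intersecting or leftover pairs, that is, in at most $6\eta\nu^2$ positions. We precompute this difference and apply it as a sparse correction. The total cost of $Ex$ and $E^Ty$ is at most $(2+7/g+12\eta)\nu^2$.

**Four products.** For any $\epsilon'>0$, the first part gives arbitrarily large orders at which two products cost at most $2+\epsilon'$ flops per matrix entry. Repeat the construction with $g$ equal to such an order. Apply it to $(x,y)$ as written, and to $(x',y')$ with the labels $k,l$ of every group interchanged. The second application uses $F_{\alpha\beta}^T$ wherever the first uses $F_{\alpha\beta}$. Each such pair of products costs at most $(2+\epsilon')g^2$. The total is at most $(2+\epsilon'+14/g+24\eta)\nu^2$.

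A general $E$ is padded with zeros and cut into $\nu\times\nu$ tiles. Accumulating the results takes $4\nu$ additions per tile. Suitable $\epsilon',g,\eta$ give the stated cost.

**Errors.** The program for a tile has size depending only on $\epsilon$. It consists of additions, one layer of multiplications by fixed integer combinations of entries of $E$, and further additions. The total error is thus $O_*(u\|E\|)$ times the largest input norm. We divide each nonzero input by its computed norm and multiply the corresponding output by that norm. For a zero input we return zero. This takes $O(p+q)$ flops and gives the claimed bound. □

Lemma 1 needs all its vectors at once, whereas in a projection one product feeds the next. Summation by parts removes this obstacle.

**Lemma 2** (Sweep). *Let $D=\lceil1/\epsilon\rceil$, and let $M=[M_1,\dots,M_D]\in\mathbb R^{p\times q}$, $p,q=O_\epsilon(n)$, have blocks of equal width after padding. Given $a,a'\in\mathbb R^p$, a sweep over $M$ computes*
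$$M^Ta,\quad M^Ta',\quad Mz,\quad Mz',$$
*where block $i$ of $z$ and $z'$ may be supplied after the first $i$ blocks of $M^Ta$ and $M^Ta'$ have been returned. After $O_\epsilon(pq)$ flops of preprocessing, it costs $(2+4\epsilon)pq+O_\epsilon(p+q)$ flops. Each error is $O_*(u\|M\|)$ times the norm of the vector actually supplied for that product.*

*Proof.* Put $M_0=M_{D+1}=0$, and preprocess $E_i=M_{i+1}-M_i$ for $0\le i\le D$. Then
$$M_{i+1}^Ta=M_i^Ta+E_i^Ta,\qquad Mz=-\sum_{i=1}^DE_i(z_1+\dots+z_i),$$
and likewise for $a',z'$. Process $E_0,\dots,E_D$ in order. When $E_i$ is reached, the first $i$ output blocks have been returned, so all four of its vectors are known. The claims follow from $D+1$ applications of Lemma 1 and $(2+\epsilon)(1+1/D)\le2+4\epsilon$. □

Our sketch is a sparse left inverse of the basis.

**Lemma 3.** *Let $Q\in\mathbb R^{n\times k}$ satisfy $\|I-Q^TQ\|\le1/2$. In $O(nk+k^3\log 2k)$ expected flops one can compute $\Lambda\in\mathbb R^{k\times n}$ with $O(k\log2k)$ nonzero columns such that*
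$$\Lambda=O_*(1),\qquad\Lambda Q=I+O_*(u).\tag{3.2}$$

*Proof.* Sample $\ell=\lceil48k\log2k\rceil$ rows independently, with probabilities $p_i$ proportional to $\|Q(i,:)\|^2+k/n$. Allowing for rounding, $p_i\ge\|Q(i,:)\|^2/(3k)$ and $p_i\ge1/(3n)$.

The matrix Chernoff bound [17] concerns independent positive semidefinite $k\times k$ matrices of norm at most $b$ whose expected sum is at least $\mu I$. Their sum is at least $\mu I/2$, except with probability at most $ke^{-\mu/(8b)}$. Apply it to the sampled matrices $Q(i,:)^TQ(i,:)/p_i$, with $b=3k$ and $\mu=\ell/2$. With probability at least $1/2$, the matrix $Q_S$ of sampled rows satisfies
$$Q_S^TQ_S\succeq\frac{\ell}{12n}I\succeq\frac1nI.$$

Compute a thin Householder factorization of $Q_S$, with orthonormal factor $U$. Compute a left inverse $X$ of the triangular factor by substitution. The standard bounds [16, Chapters 8 and 19] give $XU^TQ_S=I+O_*(u\|X\|)$. Accept the sample if $X$ exists and $\|X\|_F\le2n$, and otherwise sample again. Each trial succeeds with probability at least $1/2$. Add the columns of $XU^T$ into the sampled positions to form $\Lambda$. □

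### 3.2 The HSGS algorithm

Split the rows of $Q$ into halves $A$ and $B$, adding zero rows if necessary. Split $w$ into $w_A$ and $w_B$ in the same way. To *prepare* $Q$ means to compute $\Lambda$ and $G=A^TA$, and to preprocess the sweeps over $A^T$, $A+B$ and $B^T$.

**Algorithm 1** Projection by three half-sweeps

**Input:** a prepared matrix $Q$ and a vector $w$. **Output:** coefficients $r$ and a vector $v'$.

1. Sketch: $s=\Lambda w$.
2. Sweep over $A^T$: $\ y=w_A-As$, $\ f_A=A^Ty$, $\ h=A^T(w_A-w_B)$.
3. Sweep over $A+B$: $\ r=h+(A+B)^Tw_B$, $\ d=r-s$, $\ t=(A+B)d$.
4. Sweep over $B^T$: $\ v_A=y-t+Bd$, $\ v_B=w_B-Br$, $\ f_B=B^Tv_B$.
5. Correct: $g=f_A+f_B-Gd$, $\ v'=v-\Lambda^Tg$, where $v=[v_A;v_B]$.

Each block of $y$, $d$ and $v_B$ is formed from the corresponding block returned by its sweep, as Lemma 2 requires. In exact arithmetic, $r=Q^Tw$, $v=w-Qr$ and $g=Q^Tv$. Thus, for orthonormal $Q$, we have $g=0$ and $v'=(I-QQ^T)w$.

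The two halves are protected from rounding errors in different ways. The upper half is made small before its inner products are taken, as in RGS-L2. The lower half is measured after it has been formed, and Line 5 removes the resulting defect by changing a few entries.

Preparing the basis after every column would be too expensive. We therefore handle the most recent columns directly.

**Algorithm 2** Half-sweep Gram–Schmidt (HSGS)

Normalize $w_1$. For $j=1,\dots,m-1$, write $Q_j=[Q,Q']$, where the number of columns of $Q$ is the largest multiple of $\lceil\epsilon m\rceil$ not exceeding $j$, and do the following.

1. If $Q$ has changed, prepare it. Then receive $w=w_{j+1}$.
2. Compute $r'=Q'^Tw$ and $w'=w-Q'r'$.
3. Apply Algorithm 1 to $w'$, obtaining $r$ and $v'$. If $Q$ is empty, set $v'=w'$.
4. Compute $r''=Q'^Tv'$ and $v''=v'-Q'r''$.
5. Return $q_{j+1}=v''/\|v''\|$ and $R(1{:}j{+}1,j{+}1)=[r;\ r'+r'';\ \|v''\|]$.

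### 3.3 Cost analysis

**Theorem 1.** *For every $\epsilon\in(0,1)$ and every input satisfying the hypothesis of Theorem 2, the expected cost of HSGS, preparation included, is at most*
$$\left(\tfrac32+11\epsilon\right)nm^2+O_\epsilon\!\left(nm^{1.81}+m^3\log m\right)\ \text{flops}.$$
*For every $P\le n$, it can be run with $L=O_\epsilon(n)$ and $c=O_\epsilon(Pm+m\log m)$.*

*Proof.* We count the costs in step $j$.

- The three sweeps take at most $3(2+4\epsilon)nj/2+O_\epsilon(n)$ flops.
- The products with $Q'$ take at most $8\epsilon nm$ flops.
- The products with $\Lambda$ and $G$ take $O(m^2\log m)$ flops.
- The remaining vector operations take $O_\epsilon(n)$ flops.

Summing over $j$ gives $(3/2+11\epsilon)nm^2+O_\epsilon(nm+m^3\log m)$.

There are at most $1/\epsilon$ preparations. Theorem 2 ensures that Lemma 3 applies to each. To form $G$, cut $A$ into square blocks and use Strassen's algorithm. This takes $O(nm^{1.81})$ flops and has error $O_*(u)$ [16, Chapter 23]. The rest of a preparation takes $O_\epsilon(nm+m^3\log m)$ expected flops.

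Tiles are processed one after another, so $L=O_\epsilon(n)$. To bound $c$, cut the padded rows into strips of $2D\nu$ consecutive rows, where $\nu$ is the tile size. Let each strip give $\nu$ rows to each of the $D$ row blocks of $A$ and of $B$. Then different strips interact only through norms, vectors of length at most $m$, and the sampled rows. Each processor transmits $O_\epsilon(m)$ partial sums and coefficients. A strip that crosses a processor boundary adds $O_\epsilon(1)$ transmissions, and $\Lambda$ adds $O(m\log m)$. □

If $m\to\infty$ and $m\log m=o(n)$, we may let $\epsilon\to0$ and $P\to\infty$ slowly. The cost is then $(3/2+o(1))nm^2$, with $L=o(nm)$ and $Pc=o(n)$. The tile size in Lemma 1 is enormous, so this is only an asymptotic saving.

**Remark** (Exact arithmetic). One sweep over $Q$, with $a=w$ and $z=Q^Tw$, already yields $w-QQ^Tw$. Without a stability requirement, $(1+o(1))nm^2$ flops therefore suffice with the same resources.

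## 4 Loss of orthogonality

In this section all symbols from the algorithms denote computed quantities.

**Lemma 4.** *Suppose $\|I-Q^TQ\|\le\omega\le1/2$. Write $w=Qa+e$ with $Q^Te=0$, and put $\rho=\|e\|$ and $\mu=(u+\omega)\|w\|$. Then Algorithm 1 gives*
$$v'=w-Qr+O_*(\mu),\qquad v'=e+O_*(\mu),\qquad Q^Tv'=O_*\big(u(\rho+\mu)\big).$$

*Proof.* We have $\|a\|\le2\|w\|$. By (3.2), $s=a+O_*(\rho+\mu)$. The first sweep therefore gives
$$y=w_A-As+O_*(u\|w\|)=O_*(\rho+\mu),\qquad f_A=A^Ty+O_*(u\|y\|).\tag{4.1}$$
The first two sweeps give
$$r=Q^Tw+O_*(u\|w\|)=a+O_*(\mu).$$
Consequently $d=r-s+O_*(u\|w\|)=O_*(\rho+\mu)$.

The vector $v_A$ is formed from $y$ and from two products with $d$. By Lemma 2, the errors in these products are relative to $\|d\|$, although larger vectors share their sweeps. Hence
$$v_A=y-Ad+O_*\big(u(\rho+\mu)\big),\tag{4.2}$$
$$v_B=w_B-Br+O_*(u\|w\|),\qquad f_B=B^Tv_B+O_*(u\|v_B\|).\tag{4.3}$$
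It follows that $v=w-Qr+O_*(u\|w\|)=e+O_*(\mu)$. In particular $Q^Tv=O_*(\mu)$.

Using $G=A^TA+O_*(u)$ and (4.1)–(4.3), we obtain
$$g=A^T(y-Ad)+B^Tv_B+O_*\big(u(\rho+\mu)\big)=Q^Tv+O_*\big(u(\rho+\mu)\big).$$
Thus $g=O_*(\mu)$ and $v'=v+O_*(\mu)$, which proves the first two claims. Finally, by (3.2),
$$Q^Tv'=Q^Tv-(\Lambda Q)^Tg+O_*\big(u(\rho+\mu)\big)=O_*\big(u(\rho+\mu)\big).\qquad\square$$

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a polynomial $\xi=\xi_\epsilon(n)$ such that, if $\xi u\kappa(W)\le1$, every run of HSGS satisfies*
$$\|W-Q_mR_m\|\le\xi u\|W\|,\qquad\|I-Q_m^TQ_m\|\le\xi u.$$
*The same holds for each initial set of columns. The bounds hold for every outcome of the sampling, even if the columns depend on earlier outputs.*

*Proof.* Consider step $j$, with $\omega=\|I-Q_j^TQ_j\|\le1/2$. Write $w=Qa+Q'a'+e$ with $Q_j^Te=0$, and put $\rho=\|e\|$ and $\mu=(u+\omega)\|w\|$.

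Line 2 gives $r'=a'+O_*(\mu)$, so $w'=Qa+e+O_*(\mu)$. Lemma 4 then gives
$$v'=e+O_*(\mu),\qquad Q^Tv'=O_*\big(u(\rho+\mu)\big).$$
In Line 4 we therefore have $r''=O_*(\mu)$, and all rounding errors are $O_*(u(\rho+\mu))$. Both $\|Q^TQ'\|$ and $\|I-Q'^TQ'\|$ are at most $\omega$. So there is a polynomial $\pi=\pi(n)\ge1$, independent of $j$ and $\omega$, such that
$$\|v''-e\|\le\pi\mu,\qquad\|Q_j^Tv''\|\le\pi\big(u\rho+(u+\omega)\mu\big).\tag{4.4}$$
Enlarge $\pi$ so that the new column of $W_{j+1}-Q_{j+1}R_{j+1}$ has norm at most $\pi\mu$. We may also assume that normalization contributes at most $\pi u$ to each of $\|Q_j^Tq_{j+1}\|$ and $|1-\|q_{j+1}\|^2|$.

Put $\zeta=1+6m\pi$. We prove by induction that $\|I-Q_j^TQ_j\|\le6j\pi u$, that $R_j$ is nonsingular, and that every residual column has norm at most $\pi\zeta u\|W\|$. The case $j=1$ is clear.

Assume the claims for $j$. Then $\mu\le\zeta u\|W\|$. Since $Q_j$ and $Q_jR_j$ have the same range,
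$$\rho\ge\sigma_{\min}([Q_jR_j,w])\ge\sigma_{\min}(W)-\sqrt m\,\pi\zeta u\|W\|\ge2\pi\zeta^2u\|W\|,$$
provided that $\xi$ is a sufficiently large polynomial. Hence $\pi\mu\le\rho/2$ and $(u+\omega)\mu\le u\rho$. By (4.4), $\|v''\|\ge\rho/2>0$ and $\|Q_j^Tq_{j+1}\|\le5\pi u$. The loss of orthogonality thus grows by at most $6\pi u$, which completes the induction.

The sampling entered only through (3.2), which every accepted sample satisfies. □

In particular, Theorem 2 covers the Arnoldi process, where $w_{j+1}$ is the computed product of a matrix with $q_j$.

## 5 Lower bound

**Theorem 3.** *Fix $n$ and $m$. Let a stable process have resources $(L,P,c)$, and fix the outcome of its random choices, if any. For every sufficiently small $u$, there are an input $W$ with $\xi u\kappa(W)\le1$ and a run in which the steps alone take at least*
$$\left(\frac32-\frac2P\right)nm^2-C_0\left(Lm+P(c+1)m^2+m^3\right)$$
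*flops. Here $C_0$ is an absolute constant.*

The proof cuts step $j$ into two halves of equal length. Stability forces one half to determine about three quarters of the $nj$ parameters of the basis. Each parameter costs two flops, so each half has about $3nj/2$ flops or more.

We use the following facts about semialgebraic sets [18].

- First-order formulas define semialgebraic sets, and choices in a semialgebraic family can be made semialgebraically.
- Images and closures do not increase dimension.
- A semialgebraic function is $C^1$ outside a closed null set. In one variable it grows at most polynomially at infinity.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components.

### 5.1 Derivatives and rounding errors

The first lemma turns error bounds into derivative bounds, uniformly in the constants of a program.

**Lemma 5.** *For every semialgebraic family of maps $f:[0,1]^k\to\mathbb R^p$ there are $C,r>0$ with the following property. Each member is $C^1$ on some cube of side $r$, and on that cube every component $f_l$ satisfies*
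$$\|\nabla f_l(y)\|\le C|f_l(y)|,\qquad|f_l(y)|\le2|f_l(y')|\quad\text{for all }y,y'.$$

*Proof.* Let $B_{il}$ be the set of points near which $f$ is $C^1$ and at which $|\partial_if_l|>C|f_l|$. On a line in direction $i$, the zeros of $f_l$ in $B_{il}$ are isolated. The rest of $B_{il}$ on this line consists of a bounded number of intervals. On each, $\partial_i\log|f_l|$ has constant sign and modulus greater than $C$.

The lengths of these intervals tend to zero as $C\to\infty$, uniformly over the family. Otherwise, for some $\ell>0$ and every $C$, some interval contains a closed segment of length $\ell$. Over all such segments, take the infimum of the ratio of the larger end value of $|f_l|$ to the smaller. This is a semialgebraic function of $C$ that is at least $e^{C\ell}$, which is impossible.

By Fubini's theorem, for large $C$ the set $G_0$ of $C^1$ points outside all the $B_{il}$ has measure at least $1/2$. Define
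$$G_i=\{y:\ y+[0,r]e_i\subset G_{i-1}\},\qquad i=1,\dots,k.$$
Each $G_{i-1}$ meets each line in a bounded number of intervals, so $G_{i-1}\setminus G_i$ has measure $O(r)$. For small $r$ the set $G_k$ is nonempty, and then $G_0$ contains a cube of side $r$. This gives the first inequality after enlarging $C$. Gronwall's inequality gives the second after reducing $r$. □

The variables held by a program cannot be perturbed independently by rounding errors, because one may be a small difference of two others. The next lemma provides enough admissible perturbations. For $x,d\in\mathbb R^L$ with $d\ge0$, define the compact, symmetric, convex set
$$\mathcal B(x,d)=\{\zeta\in\mathbb R^L:\ |\zeta_i\pm\zeta_l|\le|x_i\pm x_l|,\ |\zeta_i|\le d_i\ \text{ for all }i,l\},$$
where the two signs agree.

**Lemma 6.** *Let $u\le1/2$, and let the finite set $\mathcal K$ consist of $0$, the constants of a program, and their negatives. Suppose that the exact run on $w$ holds the variables $x$ at some moment, and put $d_i=\operatorname{dist}(x_i,\mathcal K)$. For each $\zeta\in\mathcal B(x,d)$, there is a run on an input $\tilde w$ with $\|\tilde w-w\|\le u\|w\|$ that takes the same branches up to this moment and then holds $x+(u/4)\zeta$.*

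*Proof.* Set $\chi(\pm x_i)=\pm\zeta_i$ and $\chi=0$ on $\mathcal K$. By the definition of $\mathcal B$, this function is well defined, odd and 1-Lipschitz. Extend it to $\mathbb R$ by linear interpolation, keeping it constant beyond the extreme points. Put $\theta=u/4$ and $\psi(a)=a+\theta\chi(a)$.

Replace every value $a$ of the exact run, inputs included, by $\psi(a)$. Constants are unchanged. Comparisons keep their outcomes, since $\psi$ is strictly increasing. We have $|\psi(a)-a|\le\theta|a|$ and, because $\chi$ is odd and 1-Lipschitz,
$$|\psi(a)\pm\psi(b)-(a\pm b)|\le\theta|a\pm b|.$$
Hence the new result of each operation equals the exact result on the new operands, multiplied by at most three factors $(1+\theta')^{\pm1}$ with $|\theta'|\le\theta$. As $\theta\le1/8$, their product is $1+\delta$ with $|\delta|\le u$. □

### 5.2 Analysis of one step

For $Q\in\mathbb R^{n\times j}$ with orthonormal columns, put $\Pi=I-QQ^T$. For a unit vector $z$ and $\rho,\eta>0$, consider the nearly dependent inputs
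$$\mathcal W=\{w:\ \|Q^Tw\|\le1,\ \|\Pi w-\rho z\|\le\eta\rho\}.$$

**Proposition 1.** *Given $n,j,T$ and $(L,P,c)$, there is a semialgebraic set $\mathcal Z\subset\mathbb R^{n\times j}$ with*
$$\dim\mathcal Z\le\frac T4+\frac{nj}4+\frac{nj}P+3L+2j^2+(Pc+1)j+2\tag{5.1}$$
*and the following property. Fix a matrix $[Q_*,z]$ with orthonormal columns and $\eta\in(0,1/2]$. Along a sequence $u\to0$, let $Q\to Q_*$, $\rho\le1$ and $u/\rho\to0$. Suppose there are programs with resources $(L,P,c)$ whose runs on $\mathcal W$ all take at most $T$ flops and return a vector $v$ satisfying, uniformly,*
$$\|v-\Pi w\|=o(\rho),\qquad\|Q^Tv\|=o(u).\tag{5.2}$$
*Then $Q_*\in\mathcal Z$.*

*Proof.* In this proof, implied constants are independent of $u$. Operations on constants alone are performed exactly, and their results are treated as constants. Truncate the programs at depth $T$. They then have finitely many possible shapes. All functions below therefore belong to fixed semialgebraic families, with the constants of the program among the parameters.

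Call the first $\lfloor T/2\rfloor$ operations *early* and the others *late*. The *state* is the vector of variables held between them, padded with zeros to length $L$. If a run ends sooner, its late part is empty.

**Linearization.** Let $[Q,Q_\perp]$ be orthogonal, and put
$$w(y)=Qy_1+\rho\Pi z+\rho Q_\perp y_2,\qquad y=(y_1,y_2)\in[0,\eta/(4\sqrt n)]^n.$$
For small $u$, every vector within $u\|w(y)\|$ of $w(y)$ belongs to $\mathcal W$. Let $x(y)$ be the state of the exact run, and let $\mathcal B(y)$ be its set from Lemma 6.

Apply Lemma 5 to an integer label of the early branch, all early variables, all $x_i\pm x_l$, and all $x_i-\lambda$ with $\lambda\in\mathcal K$. We obtain a cube $\Omega$, of side bounded below, on which the early branch is constant. Let $\mathcal B_0$ be $\mathcal B(y)$ at its center. The two inequalities of Lemma 5 give
$$\mathcal B_0\subset2\mathcal B(y),\qquad\partial x/\partial y_i\in O(1)\,\mathcal B_0\qquad(y\in\Omega)\tag{5.3}$$
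for every coordinate $y_i$.

By John's theorem in the span of $\mathcal B_0$, there is an $L\times L$ matrix $J$ that maps the unit ball onto an ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal B_0\subset\sqrt L\,\mathcal E$. Choose $J$ as a semialgebraic function of the $2L$ numbers defining $\mathcal B_0$.

For $y\in\Omega$ and $t\in[0,L^{-1/2}]^L$, let $v(y,t)$ be the result of running the late part exactly from the state
$$x(y)+(u/8)Jt.$$
By (5.3) and Lemma 6, this is the output of a run on an input $w(y)+O(u)$ in $\mathcal W$. Hence $v-\Pi w(y)=o(\rho)$ and $Q^Tv=o(u)$.

Apply Lemma 5 again, now to these two vectors, the perturbed state, the late variables and a label of the late branch. Fix an interior point of the resulting cube. At this point, replace each operation by its differential. The two parts become *linear circuits*, that is, directed acyclic graphs whose edge weights are the partial derivatives of the operations. A square root of zero receives weight zero. This is valid because Lemma 5 makes the gradient of a vanishing variable zero.

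Let $K\in\mathbb R^{L\times n}$ and $N\in\mathbb R^{n\times L}$ be the matrices of the early and late circuits. Then
$$dv=N\big(K\,dw+(u/8)J\,dt\big).$$
The gradient bounds give $(NK-\Pi)[Q,\rho Q_\perp]=o(\rho)$ and $uQ^TNJ=o(u)$. By (5.3), $K=JJ^\dagger K$ and $J^\dagger KQ=O(1)$.

Choose $\tau\to0$, $\tau>0$, with $\|Q^TNJ\|\le\tau^2$. Put $K'=\tau J^\dagger K$ and $N'=\tau^{-1}NJ$. We have proved
$$N'K'=NK=\Pi+o(1),\qquad K'Q=o(1),\qquad Q^TN'=o(1).\tag{5.4}$$

**Parameters of each half.** Suppose that one half has $k_1$ arithmetic operations with a constant operand and $k_2$ with two variable operands. Its weights are semialgebraic functions of its constants and its input. These are at most $k_1+L$ numbers.

Alternatively, rescale its nodes in order. A node with one incoming edge can be given weight $1$. A node with two incoming edges can be given weights $(1,\theta)$ or $(\theta,1)$. The scale factor, which may be zero, is passed to the outgoing edges. At the end, at most $L$ output factors remain. This gives a circuit on the same graph, with the same matrix, described by $k_2+L$ numbers.

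Since $k_1+k_2\le(T+1)/2$, one of the two descriptions uses at most $T/4+L+1$ parameters. For each half we use the circuit given by that description.

**The constraint from stability.** Let $\mathcal X\subset\mathbb R^n$ be spanned by the right singular vectors of $K'$ with singular value at least $1/2$. Define $\mathcal Y$ in the same way from the left singular vectors of $N'$. By (5.4), $\Pi_{\mathcal X}Q\to0$ and $\Pi_{\mathcal Y}Q\to0$.

The inequality $\sigma_{a+b+1}(N'K')\le\sigma_{a+1}(K')\,\sigma_{b+1}(N')$ shows that $N'K'$ has at most $\dim\mathcal X+\dim\mathcal Y$ singular values above $1/4$. By (5.4), $n-j$ of its singular values tend to $1$. Hence, for small $u$,
$$\dim\mathcal X+\dim\mathcal Y\ge n-j.\tag{5.5}$$

**The constraint from communication.** Each entry of $NK$ is a sum, over paths, of products of edge weights. For a transmitted node that is early or is an input, form the vector of path sums from the inputs to that node, using only paths that meet no earlier transmitted node. Let $V_q$ be spanned by the restrictions of these vectors to row block $q$. For a transmitted late node, form the vector of path sums from it to the outputs. Let $U_p$ be spanned by the restrictions of these vectors to block $p$. All these spaces have dimension at most $c$.

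For $p\ne q$, every path from input block $q$ to output block $p$ meets a transmitted node. Group the paths by the first such node. An early node contributes a matrix with row space in $V_q$. A late node contributes a matrix with column space in $U_p$. Therefore
$$(I-\Pi_{U_p})(NK)_{pq}(I-\Pi_{V_q})=0\qquad(p\ne q).\tag{5.6}$$

**Passage to the limit.** The *early data* $(\mathcal X,V_1,\dots,V_P)$ are determined by the early circuit, $J$ and $\tau$. The *late data* $(\mathcal Y,U_1,\dots,U_P)$ are determined by the late circuit, $J$ and $\tau$. Identify subspaces with their orthogonal projectors. Each kind of data then ranges over a bounded semialgebraic set, independent of $u$ and $Q$, of dimension at most
$$\Delta=T/4+3L+2.$$
Replace both sets by their closures. Pass to a subsequence on which the data converge, and keep the same notation for the limits.

Write $Q_*^{(p)}$ for row block $p$ of $Q_*$. In the limit, (5.5) holds, the range of $Q_*$ is orthogonal to both $\mathcal X$ and $\mathcal Y$, and (5.6) becomes
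$$\big[(I-\Pi_{U_p})Q_*^{(p)}\big]\big[(I-\Pi_{V_q})Q_*^{(q)}\big]^T=0\qquad(p\ne q).\tag{5.7}$$

**Dimension count.** Put $\alpha=\dim\mathcal X$. Let $\Gamma\subset\mathbb R^j$ be the sum of the row spaces of the matrices $(I-\Pi_{U_p})Q_*^{(p)}$, and put $\gamma=\dim\Gamma$. Choose a basis $b_1,\dots,b_\gamma$ of $\Gamma$ in which each vector belongs to one of these row spaces. Complete it with a basis $b_{\gamma+1},\dots,b_j$ of $\Gamma^\perp$. The basis has $j^2$ parameters. We now describe $Q_*$ in two ways.

- *From the early data.* For $i>\gamma$, the vector $Q_*b_i$ lies in $\mathcal X^\perp$. For $i\le\gamma$, (5.7) gives $Q_*^{(q)}b_i\in V_q$ for all blocks $q$ except possibly one. The matrices admitting such a description form a semialgebraic set of dimension at most
$$\Delta+j^2+(n-\alpha)(j-\gamma)+j(Pc+n/P+1).$$
- *From the late data.* For $i\le\gamma$, the vector $Q_*b_i$ lies in $\mathcal Y^\perp$, which has dimension at most $\alpha+j$ by (5.5). For $i>\gamma$, we have $Q_*^{(p)}b_i\in U_p$ for all $p$. The matrices admitting such a description form a semialgebraic set of dimension at most
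$$\Delta+2j^2+\alpha\gamma+jPc.$$

The matrix $Q_*$ belongs to both sets. Moreover,
$$\min\{\alpha\gamma,(n-\alpha)(j-\gamma)\}\le\sqrt{\alpha(n-\alpha)\,\gamma(j-\gamma)}\le nj/4.$$
For each pair $(\alpha,\gamma)$ keep the set of smaller dimension, and let $\mathcal Z$ be the union of the sets kept. This proves (5.1). □

### 5.3 Proof of Theorem 3

Append to step $j$ the computation of $v=R(j{+}1,j{+}1)\,q_{j+1}$. This adds $n$ flops, at most $n$ variables and at most one transmission. By (5.1), there are integers
$$T_j\ge3nj-4nj/P-C_1\big(L+j^2+P(c+1)j\big),\tag{5.8}$$
with $C_1$ absolute, such that the set $\mathcal Z_j$ for extended steps of at most $T_j+n$ flops has dimension less than $nj-j^2$. If $T_j<0$, take $\mathcal Z_j$ empty; every step then exceeds $T_j$ flops.

The $n\times j$ matrices with orthonormal columns form a manifold of dimension $nj-j(j+1)/2\ge nj-j^2$, in which $\mathcal Z_j$ has measure zero. We can therefore fix orthonormal vectors $z_1,\dots,z_m$ such that $Z_j=[z_1,\dots,z_j]\notin\mathcal Z_j$ for all $j<m$.

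Put $\rho=1/\log(1/u)$. By induction on $j$, we construct for all small $u$ an input $W_j$ and a run with the following properties.

1. The columns of $W_j$ have norm at most $3$, and $\kappa(W_j)=O(\rho^{-m})$.
2. All diagonal entries of $R_j$ have modulus at least $\rho/4$.
3. The range of $Q_j$ tends to the range of $Z_j$ as $u\to0$.
4. Every step $i<j$ takes more than $T_i$ flops.

Start with $w_1=z_1$. Given the construction for $j$, choose an orthonormal basis $Q$ of the range of $Q_j$ with $Q\to Z_j$. Take $z=z_{j+1}$ and fix $\eta\in(0,1/2]$.

For $w\in\mathcal W$, the matrix $[Q_jR_j,w]$ has bounded norm. The product of its singular values is at least a positive constant times $\rho^{j+1}$. By (2.1), it differs from $[W_j,w]$ by $O(u)$. Thus
$$\kappa([W_j,w])=O(\rho^{-m})=o(1/u),$$
and (2.1) applies to every run of step $j$. It gives $\Pi v=\Pi w+O(u)$ and $\|Q^Tv\|=O(u)\|v\|$. Since $\|\Pi w\|\le3\rho/2$, it follows that
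$$\|v-\Pi w\|=O(u)=o(\rho),\qquad\|Q^Tv\|=O(u\rho)=o(u).$$

These are the estimates (5.2). As $Z_j\notin\mathcal Z_j$, Proposition 1 shows that for all sufficiently small $u$, some run of step $j$ on some $w\in\mathcal W$ takes more than $T_j$ flops. This holds for each fixed $\eta$, so we may let $\eta$ tend to zero sufficiently slowly with $u$.

Take such an input as $w_{j+1}$, together with such a run. Then $v=\rho(z_{j+1}+o(1))$, and all four properties hold for $j+1$. Summing (5.8) over $j<m$ and using $L\ge n$ completes the proof. □

**Remark** (Scope). Stability was needed only for inputs whose successive spans are close to those of one generic sequence $z_1,\dots,z_m$. The bound therefore also applies to a method with a fixed sketch that is stable only on an open set of such sequences. The threshold for $u$ is not explicit. The theorem concerns the standard rounding model at one precision. It does not cover methods that rely on extended precision, or on certain IEEE operations being exact.

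## 6 Conclusion

For $m\to\infty$ and $m\log m=o(n)$, a numerically nonsingular real matrix can be orthonormalized to working precision, column by column, in $(3/2+o(1))nm^2$ expected flops. This is half the cost of RGS-L2 and three quarters of the cost of CGS or MGS. In the standard rounding model with sufficiently small unit round-off, no stable process with small workspace and communication has a better leading constant, although unstable processes do.

Two questions remain open. We do not know whether Theorem 3 holds without its restrictions on workspace and communication. We also do not know whether any part of the saving in flops can be realized at practical dimensions, which would require a much smaller construction in Lemma 1.
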